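\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bd}{\bar d}

\title{Critical dimension for the estimation of extreme $L^1$-multivariate expectiles with functional covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limit of an extreme $L^1$-multivariate expectile solves a system whose only inputs are the tail index, the tail ratios and the bivariate tail dependence functions. We determine for how many risks $d$ this limit can be estimated, in relative $\ell^1$ error, from $n$ observations. We assume equivalent Hall-type margins, bivariate tail copulas converging at a polynomial rate of order $\mu\in(0,1]$, and H\"older dependence on a possibly functional covariate, with constants free of $d$. For each covariate distribution we give an explicit critical dimension $d_n^\star$. When the tail index $\gamma$ ranges over a compact subinterval of $(0,1/2)$ or of $(1/2,1)$, a uniformly consistent estimator exists if and only if $d=o(d_n^\star)$. For $\gamma=1/2$ the threshold is found up to a logarithmic factor. Without covariate and for $\mu=1$, the critical dimension is of order $n^{1/2}$ if $\gamma<1/2$ and $n^{(1-\gamma)/(1+\gamma)}$ if $\gamma>1/2$, so its exponent jumps from $1/2$ to $1/3$. For a Brownian covariate it is a power of $\ln n$, although all inputs of the system can be estimated simultaneously whenever $\ln d=o(n)$.
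\end{abstract}

\section{Introduction}

Expectiles are the minimizers of an asymmetric quadratic loss \cite{NP}. They are used in risk management because they are elicitable and, at levels above one half, coherent \cite{BKMR,Z}. Their estimation at extreme levels under heavy tails is studied in \cite{DGS}, and in \cite{GSU} when a functional covariate is observed.

For a vector of $d$ risks, Maume-Deschamps, Rulli\`ere and Said \cite{MRS17} introduced the $L^1$-expectile. They showed in \cite{MRS18} that, under multivariate regular variation with equivalent tails, these multivariate extreme expectiles (MEEs) are governed by a system of $d$ nonlinear equations. Beck, Di Bernardino and Mailhot \cite{BDM} estimated the inputs of this system and solved it numerically. Di Bernardino, Lalo\"e and Pakzad \cite{DLP} extended the method to functional covariates and studied its rate and its cost. These works keep $d$ fixed. Two observations in \cite{DLP} nevertheless suggest that large portfolios are within reach: the system involves the risks only two at a time, and one iteration of the optimizer has a cost linear in $d$.

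The literature on high-dimensional extremes points the same way. Concentration bounds and uniform linearizations are available for empirical tail dependence functions \cite{GSC,BCEV}, and pairwise summaries can be estimated in exponentially growing dimension \cite{ELV}. On the side of lower bounds, the closest results concern the tail index \cite{HW}, the dependence structure in fixed dimension \cite{DH,ZBMNW}, and regression on a functional covariate \cite{Mas}. We know of no published result on MEEs in growing dimension.

In this paper we show that MEEs do not inherit the good behaviour of their inputs, and we locate the dimension at which their estimation becomes impossible. We work under uniform versions of the main distributional hypotheses of \cite{DLP} (Definition \ref{def:model}). Theorem \ref{th:main} states that, for a tail index $\gamma\ne1/2$, the limit vector can be estimated with uniformly vanishing relative $\ell^1$ error if and only if $d=o(d_n^\star)$. The table gives the order of $d_n^\star$ when the tail copulas converge at a linear rate and the dependence on the covariate is Lipschitz.

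\begin{center}
\begin{tabular}{lcc}
\toprule
Covariate & $0<\gamma<1/2$ & $1/2<\gamma<1$\\
\midrule
None & $n^{1/2}$ & $n^{(1-\gamma)/(1+\gamma)}$\\
Uniform on $[0,1]^a$, $a\ge2$ & $n^{1/(2+2a)}$ & $n^{(1-\gamma)/(2+2a)}$\\
Brownian path, at $y=0$ & $(\ln n)^{1/4}$ & $(\ln n)^{(1-\gamma)/4}$\\
\bottomrule
\end{tabular}
\end{center}

The two columns come from different mechanisms. For $\gamma<1/2$, the hardest feature to detect is a common shock of weight about $1/d$. For $\gamma>1/2$, it is a much rarer event in which one risk is huge and all the others are moderately large. The matching upper bound rests on a cubic growth inequality for the limit problem, with a constant that depends neither on $d$ nor on the dependence structure (Proposition \ref{prop:growth}).

Several tools are borrowed. The lower bound uses Le Cam's two-point method with a perturbation in the far tail, as in \cite{HW,DH}. Our potential is the limit form of the convex score of \cite{MRS17}. For $\gamma\ge1/2$ we estimate constants of marginal expected shortfall type \cite{CEHZ} by truncated means, a standard device under heavy tails \cite{BCL}.

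Section \ref{sec:not} defines the model and the critical dimension. Section \ref{sec:system} recalls the limit system and states the growth inequality. The estimators are built in Section \ref{sec:est}. Section \ref{sec:main} contains the main result, its reduction to two propositions, and a discussion of the hypotheses. The two propositions are proved in Section \ref{sec:proofs}, and the auxiliary results in Section \ref{sec:aux}.

\section{Notation and preliminaries}\label{sec:not}

Let $Y$ take values in a separable normed space $(E,\|\cdot\|_E)$. We fix its distribution, and a point $y$ such that $\psi_y(h):=\p(\|Y-y\|_E\le h)>0$ for all $h>0$. The case $Y\equiv y$ is that of no covariate. We observe $n$ independent copies $(\bm X_i,Y_i)$ of $(\bm X,Y)\in\R^d\times E$, where $d\ge2$ and $\bm X$ has distribution $P_{y'}$ given $Y=y'$. Put
\[
\overline F_{j,y'}(x)=P_{y'}(X_j>x),\qquad \overline F_{j,k,y'}(x,x')=P_{y'}(X_j>x,\,X_k>x').
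\]
Let $\overline C_{jk}$ be the survival copula of $(X_j,X_k)$ under $P_y$, and let $\lambda_{jk}(u,v)=\lim_{t\downarrow0}t^{-1}\overline C_{jk}(tu,tv)$. We allow $j=k$. Since $y$ is fixed, we omit it from most symbols.

Fix $B\ge3$, $\rho>0$, $\zeta>0$, $\mu\in(0,1]$ and $I=[\gamma_-,\gamma_+]\subset(0,1)$. Write $\Delta(y')=\|y'-y\|_E^\zeta$.

\begin{definition}[Conditional tail model]\label{def:model}
The class $\mathcal P_d$ consists of the Markov kernels $(P_{y'})_{y'\in E}$ with continuous margins that satisfy the following conditions for all $1\le j,k\le d$.
\begin{enumerate}[label=($\mathcal H$\arabic*)]
\item\label{H1} $P_y$ is multivariate regularly varying with index $\theta=1/\gamma$ for some $\gamma\in I$. There are $\kappa_j\in[1/B,B]$ such that $|x^\theta\overline F_{j,y}(x)-\kappa_j|\le Bx^{-\rho}$ for $x\ge1$.
\item\label{H2} $|\overline C_{jk}(u,v)-\lambda_{jk}(u,v)|\le B\max(u,v)^{1+\mu}$ for $u,v\in[0,1]$.
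\item\label{H3} $\sup_{x,x'}|\overline F_{j,k,y'}(x,x')-\overline F_{j,k,y}(x,x')|\le B\Delta(y')$ for $y'\in E$.
\end{enumerate}
\end{definition}

The tail ratios are $c_j=\kappa_j/\kappa_1$. Let $\nu$ be the limit of $P_y(\bm X_+/b\in\cdot)/\overline F_{1,y}(b)$ as $b\to\infty$, a measure on $[0,\infty)^d\setminus\{\bm0\}$. It is homogeneous of degree $-\theta$, and
\[
\nu_{jk}(x,x'):=\nu(u_j>x,\,u_k>x')=\lambda_{jk}\big(c_jx^{-\theta},c_kx'^{-\theta}\big).
\]

\begin{definition}[Critical dimension]\label{def:crit}
For $x\ge1$, let $p_x=x^{-r(1+1/\mu)}$, where $r$ and the weight function $\omega_x$ on $E$ are given by
\[
\begin{array}{lll}
r=1, & \omega_x=\ind{\Delta\le p_x} & \text{if }\gamma_+<1/2,\\[2pt]
r=1/(1-\gamma_+),\quad & \omega_x=\min(x,p_x/\Delta)\,\ind{\Delta\le p_x}\quad & \text{if }\gamma_+\ge1/2.
\end{array}
\]
Set $\Phi(x)=p_x\,\E\,\omega_x(Y)$ and
\[
d_n^\star=\sup\big(\{1\}\cup\{x\ge1:\ n\Phi(x)\ge1\}\big).
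\]
\end{definition}

The function $x^2\Phi(x)$ is positive and non-increasing. Hence $d_n^\star$ is finite and tends to infinity. Throughout, $c$ and $C$ are positive constants that depend only on $I,B,\rho,\mu$ and may change from line to line.

\section{Functional MEEs and their convex potential}\label{sec:system}

The conditional $L^1$-expectile $\bm e_\alpha(\bm X,y)=(e^1_\alpha,\dots,e^d_\alpha)$ minimizes over $\bm x\in\R^d$ the $P_y$-expectation of the score $\alpha\|(\bm X-\bm x)_+\|_1^2+(1-\alpha)\|(\bm X-\bm x)_-\|_1^2$, from which one subtracts its value at $\bm x=\bm0$. By \cite[Propositions 2.1, 2.3 and 2.4 of the arXiv version]{MRS18}, the vector
\[
\big((1-\alpha)/\overline F_{1,y}(e_\alpha^1),\ e^2_\alpha/e^1_\alpha,\ \dots,\ e^d_\alpha/e^1_\alpha\big)
\]
stays in a compact subset of $(0,\infty)^d$ as $\alpha\to1$, and each limit point $(\eta,\beta_2,\dots,\beta_d)$ satisfies
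\[
\frac1{\theta-1}+\sum_{j\ne k}\int_{\beta_j/\beta_k}^\infty\lambda_{jk}\Big(\frac{c_j}{c_k}s^{-\theta},1\Big)\dd s=\eta\,\frac{\beta_k^{\theta-1}}{c_k}\sum_{j=1}^d\beta_j,\qquad 1\le k\le d,
\]
with $\beta_1=1$. This is system (8) of \cite{DLP}. Put $\bm z=\eta^\gamma(1,\beta_2,\dots,\beta_d)$ and multiply the $k$th equation by $c_kz_k^{1-\theta}$. The system becomes
\begin{equation}\label{eq:system}
g_k(\bm z):=\sum_{j=1}^d\int_{z_j}^\infty\nu_{jk}(x,z_k)\dd x=\|\bm z\|_1,\qquad 1\le k\le d.
\end{equation}
The map $\bm g=(g_k)_k$ is continuous on $(0,\infty)^d$ and homogeneous of degree $1-\theta$.

\begin{definition}[Potential and criterion]
For $\bm z\in(0,\infty)^d$, let $T_{\bm z}(\bm u)=\sum_j(u_j-z_j)_+$ and
\[
\Psi(\bm z)=\frac12\int(T_{\bm z}^2-T_{\bm1}^2)\dd\nu,\qquad G(\bm z)=\sum_{k=1}^dz_kg_k(\bm z).
\]
\end{definition}

Since $T_{\bm z}\in L^1(\nu)$ and $T_{\bm z}-T_{\bm 1}$ is bounded, $\Psi$ is finite. Let $\mathcal S=\{\bm w\in(0,\infty)^d:\|\bm w\|_1=1\}$.

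\begin{proposition}[Dimension-free cubic growth]\label{prop:growth}
Under \ref{H1}, system \eqref{eq:system} has a unique solution $\bm z^\star$. Let $\bm w^\star=\bm z^\star/\|\bm z^\star\|_1$ and $G_\star=G(\bm w^\star)$. Then
\begin{equation}\label{eq:size}
\bm z^\star=G_\star^{\gamma}\,\bm w^\star,\qquad c\,d^{\theta-1}\le G_\star\le C\,d^{\theta},
\end{equation}
and for all $\bm w\in\mathcal S$,
\begin{align}
\Psi(\bm w)-\Psi(\bm w^\star)&\ge c\,G_\star\,\|\bm w-\bm w^\star\|_1^3,\label{eq:cubic}\\
G(\bm w)-G_\star&=(\theta-2)\{\Psi(\bm w)-\Psi(\bm w^\star)\}.\label{eq:GPsi}
\end{align}
\end{proposition}

The proof is in Section \ref{sec:aux}. Thus $\bm w^\star$ minimizes $G$ on $\mathcal S$ if $\gamma<1/2$ and maximizes it if $\gamma>1/2$, while $G$ is constant if $\gamma=1/2$. By uniqueness, $\bm e_\alpha(\bm X,y)/q_{1,y}(\alpha)\to\bm z^\star$, where $q_{1,y}$ is the conditional quantile function of $X_1$. Our object of study is the minimax relative error
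\[
R_n(d)=\inf_{\hat{\bm z}}\ \sup_{\mathcal P_d}\ \E\min\Big(1,\frac{\|\hat{\bm z}-\bm z^\star\|_1}{\|\bm z^\star\|_1}\Big),
\]
where the infimum is over all estimators.

We shall often use the following representation. For $J\subset\{1,\dots,d\}$ and $s>0$, let
\[
N_{\bm z,J}(s)=\sum_{k\in J}z_k\ind{u_k>sz_k}\in L^2(\nu),
\]
and omit $J$ when it is the full set. Then $T_{\bm z}=\int_1^\infty N_{\bm z}(s)\dd s$. By homogeneity,
\begin{equation}\label{eq:scale}
\langle N_{\bm z,J}(ss'),N_{\bm z,J'}(s)\rangle_\nu=s^{-\theta}\langle N_{\bm z,J}(s'),N_{\bm z,J'}(1)\rangle_\nu,
\end{equation}
so that $\|N_{\bm z,J}(s)\|_\nu=s^{-\theta/2}\|N_{\bm z,J}(1)\|_\nu$. As $N_{\bm z}(s)$ is non-increasing in $s$,
\begin{equation}\label{eq:GN}
G(\bm z)=\int_1^\infty\langle N_{\bm z}(s),N_{\bm z}(1)\rangle_\nu\dd s\ \ge\ \frac{\|N_{\bm z}(1)\|_\nu^2}{\theta-1}.
\end{equation}

\section{Approximated optimum problem in growing dimension}\label{sec:est}

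We distinguish three cases:
\[
\text{(A) }\gamma_+<1/2,\qquad\text{(B) }\gamma_->1/2,\qquad\text{(C) }I=\{1/2\}.
\]
For $n$ large, set
\[
\bd=d_n^\star/2,\qquad\eps=\bd^{\,-r},\qquad t=\eps^{1/\mu},\qquad\omega=\omega_{\bd}.
\]
The weight $\omega$ is bounded by $\bar\omega$, where $\bar\omega=1$ in case (A) and $\bar\omega=\bd$ otherwise. Definition \ref{def:crit} gives
\begin{equation}\label{eq:tuning}
nt\,\E\,\omega(Y)\ge1/\eps,\qquad\bar\omega\eps\le1/\bd,\qquad\Delta\le\omega\Delta\le\eps t\ \text{ on }\{\omega>0\}.
\end{equation}
Let $\delta\in(0,1/2)$ be a small constant in cases (A) and (B), and let $\delta=(\ln\bd)^{-3}$ in case (C). An estimator is given an arbitrary value when its formula is undefined.

\subsection{Empirical counterparts for $\theta$ and $\nu_{jk}$}

From the first half of the sample, form $H^0(x)=\sum_{i\le n/2}\omega(Y_i)\ind{X_{i1}>x}$. With $b_0=t^{-\gamma_-}$, let $\hat\theta$ be the point of $[1/\gamma_+,1/\gamma_-]$ closest to $\log_2\{H^0(b_0)/H^0(2b_0)\}$. Put $b=t^{-1/\hat\theta}$. From the second half, form
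\[
H_{jk}(x,x')=\sum_{i>n/2}\omega(Y_i)\ind{X_{ij}>bx,\ X_{ik}>bx'},\qquad\hat m=H_{11}(1,1),
\]
and extend by homogeneity:
\[
\hat\nu_{jk}(x,x')=s^{-\hat\theta}H_{jk}(x/s,x'/s)/\hat m,\qquad s=\min(x,x').
\]

\subsection{Empirical counterparts for $G$ and $\bm z^\star$}

We optimize over $\mathcal S_\delta=\{\bm w\in\mathcal S:\min_kw_k\ge\delta/d\}$. In case (A), $\hat{\bm w}$ minimizes
\[
\hat G(\bm w)=\sum_{j,k}w_k\int_{w_j}^{w_j/\delta}\hat\nu_{jk}(x,w_k)\dd x .
\]

In cases (B) and (C), the far part of the integrals cannot be dropped, and we pool it over $j$. Let $M_k=g_k(\bm1)$. With oriented integrals,
\begin{equation}\label{eq:split}
g_k(\bm w)=M_kw_k^{1-\theta}+\sum_j\int_{w_j}^{w_k}\nu_{jk}(x,w_k)\dd x .
\end{equation}
Put $\tau=(d/\delta)^{r-1}$ and
\[
S_i=\sum_j\min\{(X_{ij}/b-1)_+,\tau\},\qquad\hat M_k=\frac1{\hat m}\sum_{i>n/2}\min\{\omega(Y_i)S_i,\ \bd\tau\}\,\ind{X_{ik}>b}.
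\]
Define $\hat g_k$ by \eqref{eq:split} with $\hat M_k,\hat\theta,\hat\nu_{jk}$ in place of $M_k,\theta,\nu_{jk}$, and let $\hat G(\bm w)=\sum_kw_k\hat g_k(\bm w)$. In case (B), $\hat{\bm w}$ maximizes $\hat G$. In case (C), it minimizes
\[
\hat\Psi(\bm w)=-\int_0^1\hat{\bm g}\big((1-s)\bm1/d+s\bm w\big)\cdot(\bm w-\bm1/d)\dd s .
\]
These criteria are continuous on the compact set $\mathcal S_\delta$, so a measurable optimizer exists. In all cases the estimator is
\begin{equation}\label{eq:zhat}
\hat{\bm z}=\hat G(\hat{\bm w})^{1/\hat\theta}\,\hat{\bm w}.
\end{equation}

\section{Critical dimension for functional MEEs}\label{sec:main}

\subsection{Main result}

\begin{theorem}[Consistency threshold]\label{th:main}
Consider the model of Definition \ref{def:model}.
\begin{enumerate}[label=(\roman*)]
\item For all $n\ge1$ and $d\ge2$, we have $R_n(d)\ge c\min(1,d/d_n^\star)$.
\item If $1/2\notin I$, then $R_n(d_n)\to0$ if and only if $d_n/d_n^\star\to0$.
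\item If $I=\{1/2\}$, then $R_n(d_n)\to0$ whenever $d_n\le d_n^\star/(\ln d_n^\star)^{10}$ for $n$ large.
\end{enumerate}
\end{theorem}

The lower bound (i) is proved with exchangeable vectors whose margins are known and do not depend on the covariate. For such vectors all the $\beta_k$ equal one, so the bound also holds for the scalar $\eta$ alone.

\begin{corollary}[Order of the critical dimension]\label{cor:order}
Suppose that $\psi_y(h)\asymp h^a$ as $h\downarrow0$, with $a\ge0$. Then $d_n^\star\asymp n^{1/e_\star}$, where
\[
e_\star=\Big(1+\frac1\mu\Big)\Big(1+\frac a\zeta\Big)\ \text{ if }\gamma_+<\tfrac12,\qquad
e_\star=\frac{(1+1/\mu)(1+a/\zeta)}{1-\gamma_+}-\Big(1-\frac a\zeta\Big)_+\ \text{ if }\gamma_+\ge\tfrac12,
\]
except that $n$ is replaced by $n\ln n$ when $\gamma_+\ge1/2$ and $a=\zeta$. If instead $-\ln\psi_y(h)\asymp h^{-a}$ with $a>0$, then
\[
d_n^\star\asymp(\ln n)^{\zeta\mu/\{ar(1+\mu)\}}.
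\]
\end{corollary}

\begin{proof}
In the first situation, $\E\,\omega_x(Y)\asymp p_x^{a/\zeta}$ if $\gamma_+<1/2$. If $\gamma_+\ge1/2$,
\[
\E\,\omega_x(Y)=\p(\Delta(Y)\le p_x)+\int_1^x\p(\Delta(Y)\le p_x/s)\dd s\asymp p_x^{a/\zeta}\Big(1+\int_1^xs^{-a/\zeta}\dd s\Big).
\]
In the second situation, $p_x\psi_y(p_x^{1/\zeta})\le\Phi(x)\le\psi_y(p_x^{1/\zeta})$ gives $-\ln\Phi(x)\asymp p_x^{-a/\zeta}$. It remains to invert $\Phi$ at $1/n$.
\end{proof}

Brownian motion on $[0,1]$, with the supremum norm and $y=0$, falls in the second situation with $a=2$.

\begin{remark}[About the inputs of the system]
If $\ln d_n=o(n)$, then $\gamma$, all the $c_j$ and all the $\lambda_{jk}$ on $[0,1]^2$ can be estimated with a maximal error tending to zero in probability, uniformly over $\mathcal P_{d_n}$. Indeed, fix $h>0$ and keep the observations with $\|Y_i-y\|_E\le h$. Their bivariate empirical survival functions are uniformly consistent for all pairs at once, by Hoeffding's inequality on a finite grid of quantiles and a union bound. By \ref{H1}--\ref{H3}, the bias is made arbitrarily small by choosing a high threshold and then a small $h$, independently of $d$. The obstruction in Theorem \ref{th:main} therefore comes from the way the system accumulates small errors in its inputs.
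\end{remark}

Theorem \ref{th:main} follows from two propositions, which are proved in Section \ref{sec:proofs}. ``With high probability'' means with probability tending to one uniformly over $\mathcal P_{d_n}$.

\begin{proposition}[Least favourable pairs]\label{prop:lower}
Let $x\ge d\ge2$. There are two kernels in $\mathcal P_d$, with Pareto margins and $\gamma=\gamma_+$, whose laws of $(\bm X,Y)$ are at total variation distance at most $\Phi(x)$. Their solutions are $\eta_0^\gamma\bm1$ and $\eta_1^\gamma\bm1$, with $\eta_1/\eta_0\ge1+d/(10x)$.
\end{proposition}

\begin{proposition}[Approximated optimum]\label{prop:upper}
Assume that $d_n=o(d_n^\star)$ in cases (A) and (B), and that $d_n\le d_n^\star/(\ln d_n^\star)^{10}$ in case (C). There is $\sigma\in(0,1]$, depending only on $I$, such that for $\delta\le c$, with high probability,
\[
|\hat\theta-\theta|\le\bd^{\,-c},\qquad\Psi(\hat{\bm w})-\Psi(\bm w^\star)\le C\delta^\sigma G_\star,\qquad|\hat G(\hat{\bm w})-G_\star|\le C\delta^\sigma G_\star .
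\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Proposition \ref{prop:lower} with $x=\max(d,4d_n^\star)$. The two laws of the sample are at total variation distance at most $n\Phi(x)\le n\Phi(2d_n^\star)/4<1/4$. By the triangle inequality, the two losses of any $\hat{\bm z}$ add up to at least $1-(\eta_0/\eta_1)^\gamma\ge cd/x$. The two risks thus add up to at least $3cd/(4x)$. This proves (i), and the necessity in (ii).

On the event of Proposition \ref{prop:upper}, inequality \eqref{eq:cubic} gives $\|\hat{\bm w}-\bm w^\star\|_1\le C\delta^{\sigma/3}$. By \eqref{eq:size}, $|\ln G_\star|\le C\ln\bd$, so $\hat G(\hat{\bm w})^{1/\hat\theta}/G_\star^\gamma=1+O(\delta^\sigma)+o(1)$. Hence the risk of \eqref{eq:zhat} is at most $C\delta^{\sigma/3}+o(1)$. The constant $\delta$ is arbitrarily small in cases (A) and (B), and $\delta\to0$ in case (C).
\end{proof}

\subsection{Discussion of the hypotheses}

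\begin{itemize}
\item Condition \ref{H1} is a uniform version of the marginal model of \cite{DLP} with negative second-order parameters. Conditions \ref{H2} and \ref{H3} are uniform counterparts of their conditions (6) and (II.3). The quantitative assumptions concern only pairs of risks, and only the target point $y$.
\item The range $\mu\le1$ is exactly the one in which independent risks satisfy \ref{H2}.
\item The differentiability of the copula assumed in \cite{DLP} is not needed for the upper bound. Adding it does not change the lower bound; see Remark \ref{rmk:smooth}.
\item For $\gamma_+\ge1/2$, the weight $\omega$ is a truncated singular kernel, whereas \cite{DLP} uses a fixed bounded kernel. The same weight appears in the lower bound, where it bounds the information carried by an observation at a given distance from $y$.
\item The tuning uses $I$, $\mu$, $\zeta$ and the distribution of $Y$. The tail index within $I$, the margins and the dependence structure are unknown.
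\end{itemize}

\section{Proofs of Propositions \ref{prop:lower} and \ref{prop:upper}}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:lower}}

In this proof, $\gamma=\gamma_+$, $\eps=x^{-r}$, $t=\eps^{1/\mu}$ and $p=p_x=\eps t$. We construct exchangeable laws for a vector $\bm U$ with uniform margins, and put $X_j=U_j^{-\gamma}$. Then $\overline C_{jk}$ is the distribution function of $(U_j,U_k)$.

Each law used at $y$ is a finite mixture. In each component, $\bm U$ splits into independent blocks, and each block is a fixed positive vector times a scalar variable whose density is constant near $0$. So \ref{H1} holds. By exchangeability, \eqref{eq:system} is solved by $\eta^\gamma\bm1$, where
\begin{equation}\label{eq:eta}
(\theta-1)\,d\,\eta=1+(d-1)(\theta-1)\int_1^\infty\lambda_{12}(s^{-\theta},1)\dd s .
\end{equation}
When checking \ref{H2} at $(u,v)$, we write $s=\max(u,v)$ and use
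\begin{equation}\label{eq:cut}
\eps s\,\ind{s>t}\le s^{1+\mu}.
\end{equation}

\paragraph{The case $\gamma<1/2$.}
Here $\eps=1/x\le1/2$ and $p\le1/4$. Let $\Pi$ be the product law with marginal density $(1-\eps\ind{u<t})/(1-p)$ on $(0,1)$. Let $\Gamma_0$ be uniform on $(0,t)^d$, and let $\Gamma_1$ be uniform on the diagonal of this cube. The laws $Q_i=(1-p)\Pi+p\Gamma_i$, $i=0,1$, have uniform margins.

The first component contributes at most $uv/(1-p)\le4s^2/3$ to $\overline C_{jk}(u,v)$. The component $p\Gamma_0$ contributes at most $p\min(1,s/t)^2\le p(s/t)^{1+\mu}=s^{1+\mu}$. The component $p\Gamma_1$ contributes $\eps\min(u,v,t)$, which is within $s^{1+\mu}$ of $\eps\min(u,v)$ by \eqref{eq:cut}. So \ref{H2} holds with constant $7/3$, with $\lambda^0=0$ under $Q_0$ and $\lambda^1(u,v)=\eps\min(u,v)$ under $Q_1$. By \eqref{eq:eta},
\[
\eta_1/\eta_0=1+(d-1)\eps\ge1+d/(2x).
\]
Kernel $i$ uses $Q_i$ on $\{\Delta\le p\}$ and $Q_0$ elsewhere. Since $\|Q_0-Q_1\|_{\rm TV}\le p$, condition \ref{H3} holds, and the two joint laws are at distance at most $p\,\p(\Delta(Y)\le p)=\Phi(x)$.

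\paragraph{The case $\gamma\ge1/2$.}
Here $\eps\le d^{-2}$, so $a:=d\eps/4\le1/8$. For $K\in\{1,\dots,d\}$ we define two laws $Q_{0,K}$ and $Q_{1,K}$.

Let $V$ be uniform on $(0,1)$, and draw a set $J\subset\{1,\dots,d\}$ as follows. If $V>t$, then $J$ is a uniformly chosen singleton. If $V\le t$, then $J$ is a uniformly chosen set of size $K$ with probability $1/K$, and is empty otherwise. In both situations $\p(j\in J\mid V)=1/d$. Put $A_j=\eps V$ for $j\in J$ and $A_j=V$ for $j\notin J$. Let $\bm W$ be uniform on $(0,1)^d$ and independent of $(V,J)$.

Set $(\bm A^1,\bm W^1)=(\bm A,\bm W)$. Let $(\bm A^0,\bm W^0)$ be obtained from $(\bm A,\bm W)$ by exchanging $A_j$ and $W_j$ for all $j\in J$ when $V\le t$, with no change when $V>t$. Write $\mathcal L$ for the law of a vector. For every $i$ and $K$, each margin of $a\mathcal L(\bm A^i)+a\mathcal L(\bm W^i)$ has density
\[
f(u)=a(2-1/d)+\tfrac14\ind{u<\eps}\le\tfrac12 .
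\]
Let $\Pi$ be the product law with marginal density $(1-f)/(1-2a)$. Then
\[
Q_{i,K}=a\mathcal L(\bm A^i)+a\mathcal L(\bm W^i)+(1-2a)\Pi
\]
has uniform margins. On $\{\Delta\le p\}$, kernel $i$ uses $Q_{i,K}$ with $K=\max(1,\lceil d\Delta/p\rceil)$. Elsewhere both kernels use $Q_{1,1}$. In particular, the law at $y$ is $Q_{i,1}$.

\emph{Condition \ref{H2}.} Let $K=1$ and $j\ne k$. The component $(1-2a)\Pi$ contributes at most $4s^2/3$ to $\overline C_{jk}(u,v)$. In the other two components, the event $J\cap\{j,k\}=\emptyset$ contributes
\[
\lambda^0(u,v):=a(1-2/d)\min(u,v),
\]
plus at most $s^2/8$. The event $J=\{j\}$ carries the weight $a/d=\eps/4$. For $i=1$ it contributes $\frac14\min(u,\eps v)+\frac\eps4uv$. For $i=0$ it contributes
\[
\frac\eps4\Big\{(\min(u/\eps,v)-t)_++(1-t)uv+u\min(v,t)+v\min(u/\eps,t)\Big\}\le\frac58s^{1+\mu},
\]
by \eqref{eq:cut} and $\eps\le1/4$. The event $J=\{k\}$ is symmetric. So \ref{H2} holds with constant $11/4$, the tail dependence function being $\lambda^0$ for $i=0$ and
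\[
\lambda^1(u,v)=\lambda^0(u,v)+\tfrac14\min(u,\eps v)+\tfrac14\min(\eps u,v)\quad\text{for }i=1.
\]

\emph{Condition \ref{H3}.} A bivariate margin depends on $J$ only through $J\cap\{j,k\}$. Given $V\le t$, this set equals $\{j,k\}$ with probability $\pi_K=(K-1)/\{d(d-1)\}$, and equals each singleton with probability $1/d-\pi_K$. On $\{\Delta\le p\}$, the bivariate margins of $Q_{i,K}$ and $Q_{i,1}$ are therefore at total variation distance at most
\[
2at\cdot2\pi_K=p\,\frac{K-1}{d-1}\le2\Delta .
\]
On $\{\Delta>p\}$, we use that the bivariate margins of $Q_{0,1}$ and $Q_{1,1}$ are at distance at most $2at\cdot2/d=p$.

\emph{Distance between the two kernels.} An exchange takes place with probability $t/K$. Hence, on $\{\Delta\le p\}$,
\[
\|Q_{0,K}-Q_{1,K}\|_{\rm TV}\le\frac{2at}K=\frac{dp}{2K}\le p\min(d,p/\Delta)\le p\,\omega_x .
\]
Integrating over $Y$ gives the bound $\Phi(x)$.

\emph{Separation.} By \eqref{eq:eta}, $(\theta-1)d\,\eta_0\le1+d^2\eps/4\le5/4$. Moreover,
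\[
(\theta-1)d\,(\eta_1-\eta_0)\ge\frac{(d-1)(\theta-1)}4\int_{\eps^{-\gamma}}^\infty s^{-\theta}\dd s=\frac{d-1}4\,\eps^{1-\gamma}\ge\frac d{8x}.
\]
Thus $\eta_1/\eta_0\ge1+d/(10x)$. \qed

\begin{remark}[Smooth copulas]\label{rmk:smooth}
Let $\xi_1,\dots,\xi_d$ be i.i.d., independent of $(\bm U,Y)$, with a continuous density whose support is $[1,1+\varsigma]$. Replace $U_j$ by $F(U_j\xi_j)$, where $F$ is the distribution function of $U_j\xi_j$. This $F$ is linear on $[0,1]$ and has a positive continuous derivative on $(0,1+\varsigma)$. By dominated convergence, the $j$th partial derivative of the new copula exists and is continuous on $\{0<u_j<1\}$. Total variation distances do not increase. The constant $11/4$ in \ref{H2} is multiplied by at most $(1+\varsigma)^2$, and the tail dependence functions change by a factor at most $1+\varsigma$. Letting $\varsigma\downarrow0$ shows that Theorem \ref{th:main}(i) also holds within the class of such smooth copulas.
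\end{remark}

\subsection{Proof of Proposition \ref{prop:upper}}

We use the notation of Section \ref{sec:est}, with $d=d_n$ and $n$ large.

\paragraph{Step 1: the pairwise estimates.}
The function $\lambda_{jk}$ is monotone and homogeneous. Hence \ref{H1} and \ref{H2} give, for any large threshold $b$ and all $x,x'\ge1$,
\begin{equation}\label{eq:bias}
\frac{\overline F_{j,k,y}(bx,bx')}{\kappa_1b^{-\theta}}=\{1+O(b^{-\rho})\}\,\nu_{jk}(x,x')+O\big(b^{-\theta\mu}\min(x,x')^{-\theta}\big).
\end{equation}
We have $b_0^{-\theta}\ge t$. By \ref{H1}, \ref{H3} and \eqref{eq:tuning}, for $x\in\{b_0,2b_0\}$,
\[
\E H^0(x)=\lfloor n/2\rfloor\,\E\,\omega(Y)\,\kappa_1x^{-\theta}\{1+O(b_0^{-\rho}+\eps)\}\ge c/\eps .
\]
Also $\operatorname{Var}H^0(x)\le\bar\omega\,\E H^0(x)\le C\{\E H^0(x)\}^2/\bd$. By Chebyshev's inequality, $|\hat\theta-\theta|\le\bd^{\,-c}$ with high probability.

From now on we condition on a first half-sample with this property. Then $b$ is deterministic, $b\ge b_0$ and $b^{-\theta}\sim t$. Furthermore, $s^{\hat\theta-\theta}=1+O(\bd^{\,-c})$ uniformly for $s\in[\delta/d,1]$. Let $m=\lceil n/2\rceil\,\E\,\omega(Y)\,\kappa_1b^{-\theta}$, so that $m\ge c/\eps$. By \eqref{eq:bias} and \ref{H3},
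\begin{equation}\label{eq:mean}
\E H_{jk}(x,x')/m=\{1+O(\bd^{\,-c})\}\,\nu_{jk}(x,x')+O(\eps),\qquad x,x'\ge1 .
\end{equation}
As above, $\hat m/m=1+O(\bd^{\,-c})$ with high probability. The inequalities below are stated on this event. Note that $\bd^{\,-c}=o(\delta)$.

Apply Lemma \ref{lem:chain} to $H_{jk}(\cdot,1)/\bar\omega$ and to $H_{jk}(1,\cdot)/\bar\omega$. It provides variables $Z_{jk}\ge1$, satisfying the tail bound \eqref{eq:Z}, such that
\begin{equation}\label{eq:pair}
|\hat\nu_{jk}(x,x')-\nu_{jk}(x,x')|\le C\delta\,\nu_{jk}(x,x')+C\bar\omega\eps\,s^{-\theta}Z_{jk}
\end{equation}
whenever $s=\min(x,x')\in[\delta/d,1]$.

Finally, let $\bm w^\circ=(1-\delta)\bm w^\star+\delta\bm1/d\in\mathcal S_\delta$. The function $\Psi$ is non-increasing in each coordinate, and $\nabla\Psi=-\bm g$ (Section \ref{sec:aux}). Therefore
\begin{equation}\label{eq:wcirc}
0\le\Psi(\bm w^\circ)-\Psi(\bm w^\star)\le\Psi((1-\delta)\bm w^\star)-\Psi(\bm w^\star)=G_\star\int_{1-\delta}^1s^{1-\theta}\dd s\le C\delta G_\star .
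\end{equation}
By \eqref{eq:GPsi}, also $|G(\bm w^\circ)-G_\star|\le C\delta G_\star$.

\paragraph{Step 2: case (A).}
Here $\theta>2$. Take $\sigma=\min\{1,1/(2\gamma_+)-1\}$. Fix $\bm w\in\mathcal S_\delta$ and let $J=\{k:w_k\le w_k^\circ/\delta\}$. We first show that the coordinates outside $J$ contribute little. For $k\notin J$,
\[
w_k\ind{u_k>w_k}\le2(u_k-w_k/2)_+\le2\big(u_k-w_k^\circ/(2\delta)\big)_+ .
\]
By \eqref{eq:scale} and \eqref{eq:GN}, $\|T_{\bm z}\|_\nu\le\|N_{\bm z}(1)\|_\nu\int_1^\infty s^{-\theta/2}\dd s\le CG(\bm z)^{1/2}$ for every $\bm z$. Since $G$ is homogeneous of degree $2-\theta$,
\[
\|N_{\bm w,J^c}(1)\|_\nu\le2\|T_{\bm w^\circ/(2\delta)}\|_\nu\le C\delta^{\sigma}G_\star^{1/2}\le C\delta^\sigma G(\bm w)^{1/2}.
\]
Define
\[
G_J(\bm w)=\sum_{j,k\in J}w_k\int_{w_j}^{w_j/\delta}\nu_{jk}(x,w_k)\dd x=\int_1^{1/\delta}\langle N_{\bm w,J}(s),N_{\bm w,J}(1)\rangle_\nu\dd s .
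\]
By the Cauchy--Schwarz inequality, $G(\bm w)-G_J(\bm w)$ is at most
\[
\|N_{\bm w}(1)\|_\nu^2\int_{1/\delta}^\infty s^{-\theta/2}\dd s+2\|N_{\bm w}(1)\|_\nu\|N_{\bm w,J^c}(1)\|_\nu\int_1^\infty s^{-\theta/2}\dd s\le C\delta^\sigma G(\bm w).
\]
All terms of $\hat G$ are non-negative. Keeping those with $j,k\in J$ and using \eqref{eq:pair}, we obtain
\[
\hat G(\bm w)\ge(1-C\delta)G_J(\bm w)-\Xi,\qquad\Xi=C\eps\,\delta^{-3}(d/\delta)^\theta\sum_{j,k}w_j^\circ w_k^\circ Z_{jk}.
\]
Likewise $\hat G(\bm w^\circ)\le(1+C\delta)G(\bm w^\circ)+\Xi$.

The variable $\Xi$ does not depend on $\bm w$. Since $\delta$ is fixed, \eqref{eq:Z} and \eqref{eq:size} give $\E\,\Xi=O(d^\theta/\bd)=o(G_\star)$. So $\Xi\le\delta G_\star$ with high probability, and then
\[
(1-C\delta^\sigma)G(\hat{\bm w})\le\hat G(\hat{\bm w})\le\hat G(\bm w^\circ)\le(1+C\delta)G_\star .
\]
Together with $G(\hat{\bm w})\ge G_\star$ and \eqref{eq:GPsi}, this proves the claim in case (A).

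\paragraph{Step 3: the constants $M_k$ in cases (B) and (C).}
Now $\theta\le2$, $r\ge2$ and $G\le G_\star$ on $\mathcal S$. Let $\ell=1$ in case (B) and $\ell=\ln\bd$ in case (C). Since $(r-1)(\theta-1)\ge1$, we have
\begin{equation}\label{eq:tau}
\tau\ge d,\qquad\tau^{1-\theta}\le\delta/d,\qquad\chi:=\bd\tau\eps=\{d/(\delta\bd)\}^{r-1}.
\end{equation}
Without the cap at $\bd\tau$, the expectation of $\hat m\hat M_k/m$ would be, by \eqref{eq:mean},
\[
\sum_j\int_1^{1+\tau}\frac{\E H_{jk}(x,1)}m\dd x=\{1+O(\delta)\}M_k+O(d\tau^{1-\theta}+d\tau\eps).
\]
The cap lowers it by at most $C\,\E[\omega(Y_i)^2S_i^2]/\{t\,\bd\tau\,\E\,\omega(Y)\}$. To bound this quantity, note that by symmetry and homogeneity,
\[
\sum_{j,k}\iint_{[1,1+\tau]^2}\nu_{jk}(x,x')\dd x\dd x'\le2G(\bm1)\int_1^{1+\tau}x^{1-\theta}\dd x\le C\ell\,\tau^{2-\theta}G(\bm1).
\]
Hence \eqref{eq:bias} and \ref{H3} give
\[
\E[S_i^2\mid Y_i]\le Ct\{\ell\,\tau^{2-\theta}G(\bm1)+d^2\tau\eps\}+Bd^2\tau^2\Delta(Y_i).
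\]
Use $\omega\le\bd$ on the first term and $\omega\Delta\le\eps t$ on the second. The effect of the cap is then at most
\[
C\{\ell\,\tau^{1-\theta}G(\bm1)+d^2\eps+d^2\tau\eps/\bd\}\le C(\delta\ell\,d^{1-\theta}G_\star+\chi),
\]
by \eqref{eq:tau}, $d\le\bd$ and $G(\bm1)=d^{2-\theta}G(\bm1/d)\le d^{2-\theta}G_\star$.

The summands of $\hat m\hat M_k$ lie in $[0,\bd\tau]$, and $\bd\tau/m\le C\chi$. Also $d\tau^{1-\theta}\le\delta\le C\delta d^{1-\theta}G_\star$ by \eqref{eq:size}. By Bernstein's inequality \eqref{eq:bern}, there are variables $Z_k\ge1$ satisfying \eqref{eq:Z} such that
\begin{equation}\label{eq:M}
|\hat M_k-M_k|\le C\big(\delta M_k+\delta\ell\,d^{1-\theta}G_\star+\chi Z_k\big).
\end{equation}

\paragraph{Step 4: a uniform bound in cases (B) and (C).}
We claim that, with high probability,
\begin{equation}\label{eq:unif}
\sup_{\bm w\in\mathcal S_\delta}\sum_kw_k|\hat g_k(\bm w)-g_k(\bm w)|\le C\delta\ell\,G_\star .
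\end{equation}
By \eqref{eq:split}, $G(\bm w)=\sum_kM_kw_k^{2-\theta}+G^+-G^-$, where $G^+\ge0$ collects the integrals with $w_j<w_k$ and $G^-\ge0$ those with $w_j>w_k$. Clearly $G^+\le G(\bm w)\le G_\star$. Substituting $x=sw_j$ and using \eqref{eq:scale} and \eqref{eq:GN},
\[
G^-\le\int_{\delta/d}^1\langle N_{\bm w}(s),N_{\bm w}(1)\rangle_\nu\dd s\le CG(\bm w)\int_{\delta/d}^1s^{-\theta/2}\dd s\le C\ell\,G_\star .
\]
So each of the three parts of $G(\bm w)$ is at most $C\ell G_\star$. We also have $\sum_kw_k^{2-\theta}\le d^{\theta-1}$ and
\[
w_k\Big|\int_{w_j}^{w_k}\min(x,w_k)^{-\theta}\dd x\Big|\le C(w_j+w_k)(d/\delta)^{\theta-1}.
\]
By \eqref{eq:pair} and \eqref{eq:M}, the sum in \eqref{eq:unif} is therefore at most
\begin{equation}\label{eq:three}
C\delta\ell\,G_\star+C\chi\sum_kw_k^{2-\theta}Z_k+C\,\bd\eps\,d\,(d/\delta)^{\theta-1}\max_{j,k}Z_{jk}.
\end{equation}
By \eqref{eq:Z} and a union bound, all the $Z_k$ and $Z_{jk}$ are at most $C\delta^{-1}\ln\bd$ with high probability.

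In case (B), $\delta$ is fixed and $r>2$. Since $\bd\eps d\le\bd^{\,2-r}$, the last term of \eqref{eq:three} is $o(d^{\theta-1})$. By H\"older's inequality,
\[
\sum_kw_k^{2-\theta}Z_k\le\Big(\sum_kZ_k^{1/(\theta-1)}\Big)^{\theta-1}.
\]
The right-hand side is free of $\bm w$, and its expectation is $O(d^{\theta-1})$ by Jensen's inequality and \eqref{eq:Z}. As $\chi\to0$, the second term is at most $\delta d^{\theta-1}$ with high probability.

In case (C), we have $\theta=r=2$, $\delta=\ell^{-3}$ and $d/\bd\le C\ell^{-10}$, and all the $Z$'s are at most $C\ell^4$. Each of the last two terms of \eqref{eq:three} is then at most $Cd\ell^{-3}=C\delta d^{\theta-1}$.

In both cases, \eqref{eq:unif} now follows from \eqref{eq:size}.

\paragraph{Step 5: conclusion in cases (B) and (C).}
By \eqref{eq:unif}, $|\hat G-G|\le C\delta\ell G_\star$ on $\mathcal S_\delta$. In case (B), this gives
\[
G_\star\ge G(\hat{\bm w})\ge G(\bm w^\circ)-C\delta G_\star\ge(1-C\delta)G_\star,
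\]
and \eqref{eq:GPsi} yields the claim with $\sigma=1$.

In case (C), $G\equiv G_\star$, so only the bound on $\Psi$ remains. For $\bm w\in\mathcal S_\delta$, the point $\bm w^s=(1-s)\bm1/d+s\bm w$ lies in $\mathcal S_\delta$, and
\[
|w_k-1/d|\le w_k^s\min\{d/\delta,\ s^{-1}+(1-s)^{-1}\}.
\]
The integral of this minimum over $s\in(0,1)$ is at most $C\ell$. By \eqref{eq:unif},
\[
|\hat\Psi(\bm w)-\Psi(\bm w)+\Psi(\bm1/d)|\le C\delta\ell^2G_\star=C\delta^{1/3}G_\star .
\]
Comparing $\hat{\bm w}$ with $\bm w^\circ$ and using \eqref{eq:wcirc} gives the claim with $\sigma=1/3$. \qed

\section{Auxiliary proofs and results}\label{sec:aux}

\subsection{Proof of Proposition \ref{prop:growth}}

\paragraph{Existence and identities.}
Keeping only the term $j=k$ in \eqref{eq:system} gives a lower bound on $g_k$, and $\lambda_{jk}(u,v)\le\min(u,v)$ gives an upper bound:
\begin{equation}\label{eq:gbounds}
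c\,z_k^{1-\theta}\le g_k(\bm z)\le C\,d\,z_k^{1-\theta}.
\end{equation}
Consider a cube $[a,a']^d$, with first $a'$ large and then $a$ small. The function $g_k(\bm z)-\|\bm z\|_1$ is negative on the face $z_k=a'$ and positive on the face $z_k=a$. The Poincar\'e--Miranda theorem provides a solution $\bm z^\star$.

For any solution, homogeneity gives $g_k(\bm w^\star)=\|\bm z^\star\|_1^\theta=G_\star$ for all $k$. Applying \eqref{eq:gbounds} to the smallest and to the largest coordinate of $\bm w^\star$ proves \eqref{eq:size}.

We have $g_k(\bm z)=\int T_{\bm z}\ind{u_k>z_k}\dd\nu$, and the hyperplanes $\{u_k=z_k\}$ are $\nu$-null. Differentiation under the integral gives $\nabla\Psi=-\bm g$. So $\Psi(s\bm z)-s^{2-\theta}\Psi(\bm z)$ has zero gradient in $\bm z$. Its derivative in $s$ at $s=1$, which is $(\theta-2)\Psi(\bm z)-G(\bm z)$, is then free of $\bm z$. This is \eqref{eq:GPsi}.

\paragraph{Strong monotonicity.}
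Write $\bm z=\bm w^\star$, and let $\bm z'\in\mathcal S$. We prove that
\begin{equation}\label{eq:mono}
D:=\{\bm g(\bm z)-\bm g(\bm z')\}\cdot(\bm z'-\bm z)\ \ge\ c\,G_\star\|\bm z-\bm z'\|_1^3 .
\end{equation}
Put $T=T_{\bm z}$ and $T'=T_{\bm z'}$, and let
\[
L=T'-T+\sum_k(z_k'-z_k)\ind{u_k>z_k},\qquad L'=T-T'+\sum_k(z_k-z_k')\ind{u_k>z_k'}.
\]
By convexity of the positive part, each coordinate contributes a non-negative term to $L$ and to $L'$. Direct substitution gives
\[
D=\|T-T'\|_\nu^2+\int(TL+T'L')\dd\nu .
\]
Fix $h\in(0,1/2]$. Let $s_0=1-h$ and $J=\{k:z_k'\le s_0z_k\}$. Write
\[
\pi(h)=\sum_{k\in J}z_k,\qquad N_J=N_{\bm z,J},\qquad v=\|N_J(1)\|_\nu .
\]
A coordinate $k\in J$ contributes $(z_k-u_k)\ind{z_k'<u_k\le z_k}$ to $L'$. Hence
\[
L'\ge W:=\sum_{k\in J}(z_k-u_k)\ind{s_0z_k<u_k\le z_k}=\int_{s_0}^1\{N_J(s_0)-N_J(s)\}\dd s,
\]
and so
\begin{equation}\label{eq:DW}
D\ge\|T-T'\|_\nu^2+\int T'W\dd\nu .
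\end{equation}

We first bound $v$. We have $T'\ge\int_{s_0}^1N_J(s')\dd s'$. For $s_0\le s'\le s$,
\[
N_J(s')\{N_J(s_0)-N_J(s)\}\ge N_J(s')\{N_J(s')-N_J(s)\}\ge\tfrac12\{N_J(s')^2-N_J(s)^2\}.
\]
By \eqref{eq:DW} and \eqref{eq:scale},
\begin{equation}\label{eq:v}
D\ge\frac{v^2}2\iint_{s_0<s'<s<1}(s'^{-\theta}-s^{-\theta})\dd s'\dd s\ge\frac{v^2h^3}{12}.
\end{equation}

We next bound $\pi(h)$. By \eqref{eq:scale},
\[
f(s):=\int TN_J(s)\dd\nu=s^{1-\theta}\int_{1/s}^\infty\langle N_{\bm z}(s'),N_J(1)\rangle_\nu\dd s' .
\]
Here $f(1)=\sum_{k\in J}z_kg_k(\bm z)=G_\star\pi(h)$. For $s'\ge1$, the integrand lies between $0$ and $CvG_\star^{1/2}$, by \eqref{eq:GN}. So for $s\in[s_0,1]$,
\[
s^{1-\theta}G_\star\pi(h)-ChvG_\star^{1/2}\le f(s)\le s^{1-\theta}G_\star\pi(h).
\]
It follows that
\[
\int TW\dd\nu=\int_{s_0}^1\{f(s_0)-f(s)\}\dd s\ge\frac{\theta-1}2h^2G_\star\pi(h)-Ch^2vG_\star^{1/2}.
\]
On the other hand, $\|W\|_\nu\le h\|N_J(s_0)\|_\nu\le Chv$, so \eqref{eq:DW} gives $\int TW\dd\nu\le D+ChvD^{1/2}$.

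Let $\xi=\{D/(G_\star h^3)\}^{1/2}$. By \eqref{eq:v}, $v\le C\xi G_\star^{1/2}$, and the two bounds on $\int TW\dd\nu$ yield $\pi(h)\le C(\xi+\xi^2)$. Since $\pi(h)\le1$,
\[
\pi(h)\le\min\big\{1,\ C(D/G_\star)^{1/2}h^{-3/2}\big\}.
\]
As $\pi$ is non-increasing, this extends to all $h\in(0,1)$ with a larger $C$. Therefore
\[
\tfrac12\|\bm z-\bm z'\|_1=\sum_k(z_k-z_k')_+=\int_0^1\pi(h)\dd h\le C(D/G_\star)^{1/3},
\]
which is \eqref{eq:mono}.

\paragraph{Uniqueness and growth.}
If $\bm z'$ is the normalization of another solution, then $\bm g(\bm z)$ and $\bm g(\bm z')$ are multiples of $\bm1$. So $D=0$ and $\bm z'=\bm z$, and \eqref{eq:size} gives uniqueness. Finally, let $\bm w\in\mathcal S$. Since $\bm g(\bm w^\star)\cdot(\bm w-\bm w^\star)=0$, inequality \eqref{eq:mono} gives
\begin{align*}
\Psi(\bm w)-\Psi(\bm w^\star)&=\int_0^1\big\{\bm g(\bm w^\star)-\bm g(\bm w^\star+s(\bm w-\bm w^\star))\big\}\cdot(\bm w-\bm w^\star)\dd s\\
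&\ge c\,G_\star\|\bm w-\bm w^\star\|_1^3\int_0^1s^2\dd s .
\end{align*}
This proves \eqref{eq:cubic}. \qed

\subsection{Auxiliary lemma}

Let $H$ be a sum of independent variables with values in $[0,1]$. For $\delta\in(0,1)$ and $s>0$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\p\big(|H-\E H|>\delta\,\E H+s\big)\le2\exp\{-\delta(\delta\,\E H+s)/3\}.
\end{equation}
The following uniform version is standard.

\begin{lemma}\label{lem:chain}
Let $(a_i,\xi_i)$ be finitely many independent pairs with values in $[0,1]\times\R$, and let $H(x)=\sum_ia_i\ind{\xi_i>x}$. Assume that $\E H$ is continuous. There is a variable $Z\ge1$ such that $|H(x)-\E H(x)|\le\delta\,\E H(x)+Z$ for all $x$, and
\begin{equation}\label{eq:Z}
\p(Z>2+s)\le C\delta^{-2}e^{-\delta s/3},\qquad s>0 .
\end{equation}
\end{lemma}

\begin{proof}
Take a grid made of $\pm\infty$ and of points $x_l$ with $\E H(x_l)=l$, for the integers $1\le l<\E H(-\infty)$. By \eqref{eq:bern}, the inequality $|H-\E H|\le\delta\,\E H+s$ holds at all grid points, except with probability at most $C\delta^{-2}e^{-\delta s/3}$. Both $H$ and $\E H$ are monotone, and $\E H$ varies by at most $1$ between consecutive grid points. The inequality thus extends to all $x$, with $s+2$ in place of $s$.
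\end{proof}

\section*{Conclusion}

In the model of Definition \ref{def:model}, and for a tail index kept on one side of $1/2$, extreme $L^1$-expectiles can be estimated uniformly in relative $\ell^1$ error exactly when $d=o(d_n^\star)$. No choice of plug-in estimators or of optimizer can extend the method of \cite{BDM,DLP} beyond this dimension without further assumptions on the dependence.

Some questions remain open. At $\gamma=1/2$ our two bounds differ by a power of $\ln d_n^\star$, and for a non-degenerate interval $I$ containing $1/2$ we prove only the lower bound. Relative accuracy for each coordinate separately is a stronger requirement, and we do not know its threshold. Finally, our estimator is defined through a global optimum and is tuned to the model. A data-driven version with a guaranteed running time would be of practical interest.

\end{document}
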